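\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathfrak M}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Learning conditional laws of McKean--Vlasov equations with common noise from one observation per scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the conditional law of a McKean--Vlasov equation can be learned, as a function of the whole common noise path, at an almost parametric rate. The coefficients are unknown, and the data are $n$ independent scenarios with one terminal observation each. For time homogeneous equations with a bounded measurable pairwise interaction, Lipschitz diffusion coefficients and elliptic idiosyncratic noise, every bounded observable is estimated in a new scenario with error $O(n^{-1/2+\varepsilon})$ in probability. Up to the factor $n^\varepsilon$, this is the accuracy of $n$ samples drawn from that very scenario.

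The estimator projects on an orthonormal basis of Wiener space that does not depend on the coefficients, the initial law or the state dimension. The proof separates the noise from the model by a parametrix expansion and carries this separation through the nonlinearity.

For additive noise, the same basis gives the rate $n^{-1/3+\varepsilon}$ uniformly in the dimension, also for time dependent drifts, and the exponent $1/3$ is optimal. If the pairwise interaction is replaced by a general smooth function of the law, no polynomial rate is possible.
\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov equations; common noise; amortized estimation; Wiener chaos; minimax rates.

\section{Introduction}

In a large population exposed to an aggregate shock $W$, the state at time $t$ is the conditional law $\mu_t=\mathcal L(X_t\mid W)$ of a typical member; see Carmona and Delarue \cite{CD}. A particle simulation approximates this law for one path of $W$ and must be repeated for the next. Agram, Hmioui and Rems \cite{AHR} propose to learn the map $W\mapsto\mu_T$ once, from many scenarios, and prove a qualitative universal approximation theorem for their networks. In their experiments the learned law is more accurate than a cloud of $200$ particles, in one test even when training uses a single terminal observation per scenario. They caution that the two methods do not receive the same information. This leaves open a basic question about amortization: how much do $n$ observations from $n$ different scenarios reveal about a new scenario, compared with $n$ observations from that scenario itself?

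There are two reasons to expect a poor answer. First, the covariate is a Brownian path. No two scenarios are close, and regression on such a covariate under ordinary smoothness assumptions converges more slowly than any power of $n$ \cite{Mas,KLM}. Second, the unknown coefficients are functions of many variables. If they are only bounded and measurable, they cannot be estimated at any uniform rate.

We show that almost nothing is lost. Given independent copies $(W^{(i)},X^{(i)})_{i\le n}$ of $(W,X_T)$, put
\begin{equation}\label{eq:est}
\widehat\mu_{n,N}(w)=\frac1n\sum_{i=1}^n\Bigl(\sum_{j=1}^Ne_j(w)\,e_j(W^{(i)})\Bigr)\delta_{X^{(i)}} .
\end{equation}
Our main result (Theorem~\ref{thm:rate}) provides a single orthonormal basis $(e_j)$ of Wiener space such that, with $N=\lceil n^\varepsilon\rceil$,
\[
\bigl|\langle\varphi,\widehat\mu_{n,N}(W)\rangle-\langle\varphi,\mu_T(W)\rangle\bigr|
=O_{\PP}\bigl(n^{-1/2+\varepsilon}\bigr)
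\]
in a new scenario $W$, for every bounded measurable $\varphi$. This holds in every state dimension, for every initial law, and for every time homogeneous equation with a bounded measurable pairwise drift, bounded Lipschitz diffusion coefficients and elliptic idiosyncratic noise. The common noise may be multiplicative and its vector fields need not commute. Neither the horizon nor the interaction has to be small.

We also determine where this phenomenon stops. The constant above depends on the dimension, and it must. For additive noise, the best exponent that holds uniformly in the dimension is exactly $1/3$, and the same is true if the drift may depend on time (Theorems~\ref{thm:rate} and~\ref{thm:third}). Some structure in the measure variable is needed as well. For general smooth cylindrical drifts, which the approximation theorem of \cite{AHR} allows, no estimator has a polynomial rate, even in dimension three (Theorem~\ref{thm:none}).

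The upper bounds rest on an expansion $\mu_T(w)=\sum_j\theta_j(w)m_j$, in which the measures $m_j$ carry the model and the scalar features $\theta_j$ carry the noise (Theorem~\ref{thm:exp}). The idiosyncratic noise makes the basic transition kernel over $[s,t]$ a smooth function of $\log(t-s)$ and of $(W_t-W_s)/\sqrt{t-s}$, however rough the drift is. Each such kernel therefore separates into a rapidly convergent sum. Time homogeneity lets us integrate out all intermediate times without reference to the model. The resulting features are built from iterated integrals, like signature coordinates, but with weights that depend on the gaps between integration times.

Several ingredients are borrowed. Proposition~\ref{prop:basic} is standard. Separating the noise from the model by Wiener chaos is the principle of the spectral approach to filtering \cite{LMR}. We use Levi's parametrix \cite{Fri} and a tree series in the style of Wild \cite{Wild}. Lemma~\ref{lem:comp} is the localization argument of Cohen and DeVore \cite{CDV}, which builds on \cite{CDS}, and Auerbach bases are also used in \cite{CDV}. That one inner sample per scenario can suffice \emph{once a good basis is given} is known in nested simulation \cite{BDM}. Our contribution is to prove that such a basis exists, together with the lower bounds.

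The closest quantitative results use other coordinates. Holomorphy in the L\'evy--Ciesielski coefficients of the noise yields a fixed algebraic approximation rate for a nonlinear stochastic PDE in \cite{ADFST}. Horvath et al.\ \cite{HSSWZ} study signature regression for integral functionals of diffusions. Under finite smoothness their bias is polynomial in the signature level, while the number of coordinates is exponential; they obtain a polynomial rate in $n$ under an analyticity assumption. Abi Jaber et al.\ \cite{ABPR} prove factorial truncation rates for processes given as signature series with controlled coefficients. We assume neither smoothness of the drift nor a series representation.

The results have limits. The mean square bounds hold on events of probability arbitrarily close to one, with constants that depend on the event and are very large. We prove no rate for the unrestricted $L^2$ risk. The drift is bounded and the diffusion coefficients do not depend on the law. Finally, the theorems concern the estimator \eqref{eq:est}, and we make no claim about gradient training of a network.

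Section~2 describes the equations and the statistical problem. Section~3 proves the expansion and the rates. Section~4 contains the lower bounds.

\section{Setting and notation}

We begin with measures and kernels, then introduce two classes of equations and record the standard facts about their conditional laws. The last subsection describes the data and the expansions to be constructed.

\subsection{Spaces}

We take $T=1$, to which any horizon reduces by scaling. Fix $q\ge1$, on which all constants may depend. The common noise $W$ is the canonical process on $\Omega^0=C_0([0,1];\R^q)$ under Wiener measure $\PP^0$.

Let $\M$ be the space of complex Borel measures on $\R^d$ with the total variation norm, and write $\langle\phi,\mu\rangle=\int\phi\,d\mu$. Time integrals of measures are taken setwise. A \emph{kernel} is an operator $P\phi(x)=\int\phi(y)P(x,dy)$, with values in $\C$ or in Euclidean $\C^d$, such that
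\[
\|P\|:=\sup\{|P\phi(x)|:x\in\R^d,\ |\phi|\le1\}<\infty .
\]
It is enough to take $\phi\in C_c^\infty$ in this supremum. A scalar kernel acts on measures by $\langle\phi,\mu P\rangle=\langle P\phi,\mu\rangle$.

The decreasing rearrangement of a family in $\ell^p$ is $O(j^{-1/p})$. We call a countable family of nonnegative numbers \emph{rapid} if it belongs to $\ell^p$ for every $p>0$.

\subsection{Two classes of equations}

Let $B$ be a $d$ dimensional Brownian motion, let $X_0$ have an arbitrary law $\mu_0$, and let $X_0,B,W$ be independent. We consider the It\^o equation
\begin{equation}\label{eq:mkv}
dX_t=\int_{\R^d}K(t,X_t,y)\,\mu_t(dy)\,dt+\sigma(X_t)\,dB_t+f(X_t)\,dW_t,
\qquad \mu_t=\mathcal L(X_t\mid W).
\end{equation}
An external drift is included in $K$. A \emph{model} is a tuple $(d,\mu_0,K,\sigma,f)$. For some $\Lambda\ge1$ we assume that $K$ is Borel with Euclidean norm at most $\Lambda$, and that $\sigma$, $\sigma^{-1}$ and $f$ have operator norm at most $\Lambda$. We distinguish two classes.
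\begin{itemize}
\item The \emph{homogeneous class} $\mathcal H(d,\Lambda)$: the dimension is $d$, the function $K$ does not depend on $t$, and $\sigma,f$ are $\Lambda$ Lipschitz.
\item The \emph{additive class} $\mathcal A(\Lambda)$: the dimension is arbitrary, $K$ may depend on $t$, and $\sigma,f$ are constant.
\end{itemize}
A model is \emph{smooth} if $K,\sigma,f$ have bounded derivatives of all orders. None of our estimates will depend on these additional bounds.

\subsection{The conditional law map}

The solution is constructed by a change of measure; see \cite{HSS} for general results of this kind. Let $\Phi_{s,t}$ be the flow of the driftless equation $dY=\sigma(Y)\,dB+f(Y)\,dW$, and let $Y_t=\Phi_{0,t}(X_0)$. Given a bounded $W$ adapted vector field $b_t(x)$, weight the probability by the stochastic exponential of $\int\sigma^{-1}(Y_t)b_t(Y_t)\cdot dB_t$. This adds the drift $b$ and preserves the law of $W$. If $m_t,m'_t$ are the conditional marginals obtained from $b,b'$, then Pinsker's inequality, applied conditionally on $W$, gives
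\begin{equation}\label{eq:pinsker}
\|m_t-m'_t\|^2\le\Lambda^2\int_0^t\langle|b_s-b'_s|^2,m_s\rangle\,ds .
\end{equation}
Picard iteration therefore yields a unique $W$ adapted flow $(\mu_t)$ solving \eqref{eq:mkv}. We write
\[
U_{s,t}\phi(x):=\E[\phi(\Phi_{s,t}(x))\mid W]
\]
for the conditional propagator of the driftless equation.

\begin{proposition}[Regularization and Duhamel formula]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] For each model in $\mathcal H(d,\Lambda)$, respectively $\mathcal A(\Lambda)$, there are smooth models in $\mathcal H(d,2\Lambda)$, respectively $\mathcal A(2\Lambda)$, such that $\langle\phi,\mu^k_1\rangle\to\langle\phi,\mu_1\rangle$ in probability for all $\phi\in C_c^\infty$.
\item[(ii)] For a smooth model, $s<t$ and $\phi\in C_c^\infty$, almost surely
\begin{equation}\label{eq:duhamel}
\langle\phi,\mu_t\rangle=\langle U_{s,t}\phi,\mu_s\rangle
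+\int_s^t\!\iint K(u,x,y)\cdot\nabla U_{u,t}\phi(x)\,\mu_u(dx)\,\mu_u(dy)\,du .
\end{equation}
\item[(iii)] For a smooth model in $\mathcal H(d,\Lambda)$,
$\|\sqrt t\,\nabla U_{0,t}\phi(x)\|_{L^{24}(\PP^0)}\le C(d,\Lambda)\|\phi\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Mollify $K$ to obtain $K^k\to K$ almost everywhere. By \eqref{eq:pinsker} and Gronwall's lemma,
\[
\E\|\mu_1^k-\mu_1\|^2\le C\,\E\int_0^1\bigl\langle|K^k-K|^2(s,\cdot),\mu_s\otimes\mu_s\bigr\rangle\,ds .
\]
Two copies of $X$ that are independent given $W$ form an It\^o process in $\R^{2d}$ with bounded coefficients and uniformly elliptic diffusion. By Krylov's estimate \cite[Chapter~2]{Kry}, the expected space time occupation measure of such a process is absolutely continuous. The right side thus tends to zero. Once $K$ is Lipschitz, we mollify $\sigma,f$ and use the usual $L^2$ stability estimate. This proves (i).

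Let $b_u$ be the drift of $X$ at time $u$. By the It\^o--Wentzell formula \cite{Kun}, the process $\xi_u=\Phi_{s,u}^{-1}(X_u)$ satisfies $\dot\xi_u=\nabla\Phi_{s,u}(\xi_u)^{-1}b_u$. Since $\Phi_{u,t}(X_u)=\Phi_{s,t}(\xi_u)$,
\[
\phi(X_t)=\phi(\Phi_{s,t}(X_s))+\int_s^tb_u\cdot\nabla(\phi\circ\Phi_{u,t})(X_u)\,du .
\]
Given $W$, the map $\Phi_{u,t}$ is independent of $X_u$. Conditioning on $W$ gives (ii).

Integration by parts in $B$ alone gives the Bismut--Elworthy--Li formula \cite{EL}
\[
\nabla_vU_{0,t}\phi(x)=\frac1t\,\E\Bigl[\phi(Y_t)\int_0^t\sigma^{-1}(Y_u)\nabla_vY_u\cdot dB_u\Bigm|W\Bigr],
\qquad Y_u=\Phi_{0,u}(x).
\]
The moments of $\nabla_vY_u$ are controlled by the Lipschitz constants of $\sigma$ and $f$. The Burkholder--Davis--Gundy inequality gives (iii).
\end{proof}

\subsection{Observations and universal expansions}

The data $(W^{(i)},X^{(i)})_{i\le n}$ are independent copies of $(W,X_1)$, and the test scenario $W$ is independent of them. The statistician does not know the model.

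We call an object \emph{universal} if it may depend on the class, and on parameters such as $p$ below, but not on the model within the class. Let $0<p<1$ and let $A\subset\Omega^0$ be an event. A class has a \emph{$p$ expansion on $A$} if there are universal measurable functions $\theta_j:A\to\C$, and for each model measures $m_j\in\M$, such that
\begin{equation}\label{eq:pexp}
\mu_1=\sum_j\theta_j\,m_j\quad\text{a.s. on }A,
\qquad \|m_j\|\le1,\qquad \sum_j\sup_A|\theta_j|^p<\infty .
\end{equation}

It has a \emph{local $p$ expansion on $A$} if there are a universal grid $t_k=k/J$ and universal measurable functions $y_{k,i}:A\to\C$ such that, for each model and $0\le k<J$,
\begin{equation}\label{eq:local}
\mu_{t_{k+1}}=\sum_iy_{k,i}\,R_{k,i}(\mu_{t_k})\quad\text{a.s. on }A,
\qquad\sum_{k,i}\sup_A|y_{k,i}|^p<\infty .
\end{equation}
Here the $R_{k,i}:\M\to\M$ are deterministic continuous polynomial maps. They depend on the model and are bounded by $1$ on the ball of radius $3$.

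\section{Universal expansions and learning rates}

We now construct the expansions and derive the rates. Lemmas~\ref{lem:sep}--\ref{lem:moments} treat the linear propagator. Lemmas~\ref{lem:localH} and~\ref{lem:localA} add the interaction on short time intervals, and Lemma~\ref{lem:comp} joins the intervals. The two theorems follow at the end of the section.

\medskip
\noindent\emph{Separation of the time variable.}
The first lemma is where time homogeneity will be used: an operator that depends smoothly on the logarithm of the elapsed time is a rapidly convergent sum of fixed operators.

\begin{lemma}[Separation on logarithmic scales]\label{lem:sep}
Let $M$ be a smooth function from $(0,3]$ to a complex Banach space, with $\|(s\partial_s)^kM(s)\|\le C_k$ for all $k\ge0$. Then, for $0<s\le1$,
\[
M(s)=\sum_\alpha\chi_\alpha(s)M_\alpha,\qquad\|M_\alpha\|\le1,\qquad|\chi_\alpha(s)|\le a_\alpha s^{-1/8},
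\]
where the functions $\chi_\alpha$ and the rapid family $(a_\alpha)$ depend only on $(C_k)$. Each $M_\alpha$ is a weighted integral of $M$ over a compact subset of $(0,3]$.
\end{lemma}

\begin{proof}
Take a real $\psi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\psi(u+l)^2=1$. For $u\le0$ only $l\ge0$ contribute. The Fourier coefficients of $u\mapsto\psi(u+l)M(e^u)$ on $|u+l|\le\pi$ are bounded by a positive rapid family $(c_k)_{k\in\mathbb Z}$ that does not depend on $l$. Multiply each Fourier series by $\psi(u+l)$ and sum over $l$. This gives the expansion with $\chi_{l,k}(s)=c_k\psi(\log s+l)s^{\mathrm ik}$. Since $s\le e^{1-l}$ on the support of $\chi_{l,k}$, we may take $a_{l,k}=c_ke^{(1-l)/8}$.
\end{proof}

\medskip
\noindent\emph{The linear propagator.}
We use the transform
\[
\mathcal S\zeta(h)=\E\Bigl[\zeta\exp\Bigl(\int_0^1h\cdot dW-\frac12\int_0^1|h|^2dt\Bigr)\Bigr],
\qquad h\in C([0,1];\R^q),
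\]
which is injective on $L^2(\PP^0)$. An iterated It\^o integral of order $r$, with deterministic integrand $g$ on the ordered simplex, has transform $\int\langle g,h^{\otimes r}\rangle$ and $L^2$ norm $\|g\|_{L^2}$, both integrals being over the simplex; see \cite{Jan}.

\begin{lemma}[Expansion of the propagator]\label{lem:lin}
For the smooth models in $\mathcal H(d,\Lambda)$ there are universal progressively measurable processes $\theta_j(t)$ and a universal rapid family $(a_j)$, with $\|\theta_j(t)\|_{L^2(\PP^0)}\le a_jt^{-1/4}$, such that the following holds. Each model has kernels $P_j,G_j$ of norm at most $1$ for which
\begin{equation}\label{eq:lin}
U_{0,t}\phi(x)=\sum_j\theta_j(t)P_j\phi(x),\qquad
\sqrt t\,\nabla U_{0,t}\phi(x)=\sum_j\theta_j(t)G_j\phi(x)
\end{equation}
almost surely, for every $t\in(0,1]$, $x\in\R^d$ and $\phi\in C_c^\infty$.
\end{lemma}

\begin{proof}
\step{Frozen Gaussian densities.}
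Let $\Sigma=\sigma\sigma^\top+ff^\top$, and let $g_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$. For $z\in\C^q$ write
\[
\Gamma(y,v,z):=g_{\Sigma(y)}\bigl(v-f(y)z\bigr)=\sum_{\kappa\in\mathbb N^q}\frac{z^\kappa}{\sqrt{\kappa!}}\,\Gamma_\kappa(y,v).
\]
Call $\gamma(y,v)$ a \emph{profile} if all the seminorms
$\sup_{y,v}(1+|v|)^r\bigl(|\partial_v^\beta\gamma|+|\nabla_y\partial_v^\beta\gamma|\bigr)$
are finite.

Since $\sigma\sigma^\top\ge\Lambda^{-4}ff^\top$, we have $\|\Sigma^{-1/2}f\|\le\rho_0:=(1+\Lambda^{-4})^{-1/2}<1$. Hence
\[
|\Gamma(y,v,z)|\le g_{\Sigma(y)}\bigl(v-f(y)\operatorname{Re}z\bigr)\,e^{\rho_0^2|z|^2/2}.
\]
Fix $\rho_0<\rho_1<\rho<1$. Derivatives and weights only contribute polynomial factors in $(v,z)$, so every seminorm of $\Gamma(\cdot,\cdot,z)$ is at most $Ce^{\rho_1^2|z|^2/2}$. Apply Cauchy's inequality with radii $\sqrt{\kappa_i}/\rho_1$ and then Stirling's formula. This shows that every seminorm of $\Gamma_\kappa$ is at most $C\rho^{|\kappa|}$. The constants are universal, because only first derivatives of $\sigma$ and $f$ occur.

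\step{Operator bounds.}
For a profile $\gamma$ and $0<s\le3$, put
\[
[\gamma]_s\phi(x)=\int s^{-d/2}\gamma\Bigl(y,\frac{y-x}{\sqrt s}\Bigr)\phi(y)\,dy .
\]
Then $\|[\gamma]_s\|\le C$, and
\begin{equation}\label{eq:rules}
\nabla[\gamma]_s=-s^{-1/2}[\nabla_v\gamma]_s,\qquad
s\partial_s[\gamma]_s=-\tfrac12[d\,\gamma+v\cdot\nabla_v\gamma]_s .
\end{equation}
For a bounded Lipschitz function $c$, viewed as a multiplication operator, we have
\begin{equation}\label{eq:holder}
\|[\gamma]_s\|_{C^{1/2}\to C^1}\le Cs^{-1/4},\qquad
\|c[\gamma]_s-[\gamma]_sc\|_{L^\infty\to C^{1/2}}\le Cs^{1/4},
\end{equation}
where the H\"older norms include the supremum norm. For the first bound, change variables to $v=(y-x)/\sqrt s$ in the gradient and subtract $\phi(x)\int\nabla_v\gamma(x,v)\,dv=0$. For the second, the factor $c(x)-c(y)$ makes the commutator $O(s^{1/2})$ in supremum norm and, by \eqref{eq:rules}, $O(1)$ in Lipschitz norm. Interpolation concludes.

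Define $Z_\kappa(s)=[\Gamma_\kappa]_s$ and, for $1\le i\le q$,
\[
H^0_\kappa=\tfrac12\sum_{k,l}\bigl(\Sigma_{kl}\,\partial_k\partial_lZ_\kappa-\partial_k\partial_lZ_\kappa\,\Sigma_{kl}\bigr),
\qquad
H^i_\kappa=\sum_k\bigl(f_{ki}\,\partial_kZ_\kappa-\partial_kZ_\kappa\,f_{ki}\bigr).
\]
By \eqref{eq:rules} and \eqref{eq:holder}, the operators
\[
s^{1/4}Z_\kappa(s):C^{1/2}\to C^1,\qquad
s^{3/4}H^0_\kappa(s),\ s^{1/4}H^i_\kappa(s):L^\infty\to C^{1/2}
\]
have norm $O(\rho^{|\kappa|})$, and so does each of their $s\partial_s$ derivatives. Apply Lemma~\ref{lem:sep} after dividing by $\rho^{|\kappa|}$. Each of $Z_\kappa,H^0_\kappa,H^i_\kappa$ becomes a sum of terms $\chi(s)M$, where $M$ has norm at most $1$ between the indicated spaces, $\chi$ is universal, and
\begin{equation}\label{eq:chi}
|\chi(s)|\le b\,s^{-3/8}\ \text{ for }Z_\kappa,H^1_\kappa,\dots,H^q_\kappa,
\qquad
|\chi(s)|\le b\,s^{-7/8}\ \text{ for }H^0_\kappa .
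\end{equation}
The numbers $b$, taken over all terms and all $\kappa$, form a rapid family.

\step{The parametrix series.}
By Girsanov's theorem, the transform of $U_{0,t}\phi(x)$ is $P^h_t\phi(x)$, where $P_t^h$ is the transition operator of $L_u=\frac12\Sigma:\nabla^2+(fh_u)\cdot\nabla$ over $[0,t]$. Set $h^0=1$ and
\[
\pi_\kappa(u,t)=\frac1{\sqrt{\kappa!}}\Bigl(\frac1{\sqrt{t-u}}\int_u^th\Bigr)^\kappa,
\qquad
Z^h_{u,t}=\sum_\kappa\pi_\kappa(u,t)Z_\kappa(t-u).
\]
The density of $Z^h_{u,t}$ is $g_{(t-u)\Sigma(y)}(y-x-f(y)\int_u^th)$. It solves the backward equation with coefficients frozen at $y$. Therefore
\[
H^h_{u,t}:=(\partial_u+L_u)Z^h_{u,t}=\sum_{i=0}^q\sum_\kappa h^i_u\,\pi_\kappa(u,t)\,H^i_\kappa(t-u).
\]
Since $Z^h_{u,t}\phi\to\phi$ uniformly as $u\uparrow t$, It\^o's formula gives $P^h_t=Z^h_{0,t}+\int_0^tP^h_uH^h_{u,t}\,du$. As $\|H^h_{u,t}\|\le C_h(t-u)^{-1/2}$, we may iterate:
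\begin{equation}\label{eq:levi}
P^h_t=Z^h_{0,t}+\sum_{m\ge1}\int_{0<u_1<\dots<u_m<t}Z^h_{0,u_1}H^h_{u_1,u_2}\cdots H^h_{u_m,t}\,du .
\end{equation}
Insert the separated sums into the $m$th term. It becomes a sum of expressions $z_m(t)M_0M_1\cdots M_m$, where
\begin{equation}\label{eq:rec}
z_0(t)=\chi_0(t)\pi_{\kappa_0}(0,t),\qquad
z_k(t)=\int_0^tz_{k-1}(u)\,h^{i_k}_u\,\chi_k(t-u)\,\pi_{\kappa_k}(u,t)\,du .
\end{equation}
The rearrangement converges absolutely by \eqref{eq:chi}, since $h$ and all $\pi_\kappa$ are bounded by a constant $C_h$. The product $M_0\cdots M_m$ maps $L^\infty$ to $C^1$ with norm at most $1$. Thus it and its gradient are kernels of norm at most $1$.

\step{The features.}
The function $\pi_\kappa(u,t)$ is the transform of the normalized Hermite polynomial $\mathfrak h_\kappa(u,t)$ of $(W_t-W_u)/\sqrt{t-u}$, which is an iterated integral over $[u,t]$ of norm $1$. We show by induction that $z_k(t)$ is the transform of a universal iterated integral $\zeta_k(t)$ over $[0,t]$, starting from $\zeta_0(t)=\chi_0(t)\mathfrak h_{\kappa_0}(0,t)$.

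If $i_k=0$, take $\zeta_k(t)=\int_0^t\zeta_{k-1}(u)\chi_k(t-u)\mathfrak h_{\kappa_k}(u,t)\,du$. The two random factors are independent, so
\[
\|\zeta_k(t)\|_2\le b_k\int_0^t\|\zeta_{k-1}(u)\|_2\,(t-u)^{-7/8}\,du .
\]
If $i_k\ge1$, then \eqref{eq:rec} is already an integral against a tensor power of $h$ over an ordered simplex. Its variables are those of $\zeta_{k-1}(u)$, then $u$, then those of $\mathfrak h_{\kappa_k}(u,t)$. Let $\zeta_k(t)$ be the iterated It\^o integral with the same integrand. Then
\[
\|\zeta_k(t)\|_2^2\le b_k^2\int_0^t\|\zeta_{k-1}(u)\|_2^2\,(t-u)^{-3/4}\,du .
\]
We start from $\|\zeta_0(t)\|_2\le b_0t^{-3/8}$. In both cases the $k$th step gains $t^{1/8}$, and its Beta integral contributes a factor at most $Ck^{-1/8}$. Hence
\[
\|\zeta_m(t)\|_2\le C^m(m!)^{-1/8}\,b_0\cdots b_m\,t^{(m-3)/8}.
\]
For $m\ge1$ the power of $t$ is at most $t^{-1/4}$. The prefactors form a rapid family, because
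\[
\sum_m\bigl(C^m(m!)^{-1/8}\bigr)^p\Bigl(\sum b^p\Bigr)^{m+1}<\infty\qquad\text{for every }p>0 .
\]

By injectivity of $\mathcal S$, equation \eqref{eq:levi} now gives
\[
U_{0,t}\phi=\sum_\kappa\mathfrak h_\kappa(0,t)Z_\kappa(t)\phi+\sum_{m\ge1}\sum\zeta_m(t)\,M_0\cdots M_m\phi .
\]
For fixed $t$ both series converge almost surely in $C^1$, so they can be differentiated. In the first series, apply Lemma~\ref{lem:sep} to the kernels $Z_\kappa(t)$ and $\sqrt t\,\nabla Z_\kappa(t)$, which are $O(\rho^{|\kappa|})$ together with their $t\partial_t$ derivatives. Finally, choose progressively measurable versions and merge the features of the two expansions into one list, padding with zero kernels.
\end{proof}

The quadratic nonlinearity requires features with higher moments. They can be obtained from the a priori bound of Proposition~\ref{prop:basic}.

\begin{lemma}[Higher moments]\label{lem:moments}
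Let $\lambda=dt\otimes\PP^0$ on $(0,1]\times\Omega^0$, and let $0<p<1$. There are universal progressively measurable processes $\tilde\theta_j$ with $\sum_j\|\tilde\theta_j\|^p_{L^{12}(\lambda)}<\infty$ such that, outside a universal $\lambda$ null set,
\[
\sum_j\theta_jP_j=\sum_j\tilde\theta_j\tilde P_j,\qquad\sum_j\theta_jG_j=\sum_j\tilde\theta_j\tilde G_j,
\]
where $\tilde P_j,\tilde G_j$ are model dependent kernels of norm at most $1$.
\end{lemma}

\begin{proof}
Order the features so that $(a_j)$ is nonincreasing. Let $\mathcal C$ be the set of sequences $c$ with $|c_j|\le1$ for which $F_c=\sum_jc_j\theta_j$ satisfies $\|F_c\|_{L^{24}(\lambda)}\le C_0$. By Proposition~\ref{prop:basic}(iii), we may choose a universal $C_0$ so that $\mathcal C$ contains $(P_j\phi(x))_j$ and $(v\cdot G_j\phi(x))_j$ for all $x$, all unit vectors $v\in\C^d$ and all $\phi\in C_c^\infty$ with $|\phi|\le1$.

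Let $j^*$ be the largest $j$ with $|\theta_j|>j^{-2/p}$, or $0$ if there is none. By Chebyshev's inequality and the Borel--Cantelli lemma, $j^*$ is finite almost everywhere and the family $\lambda(j^*=k)\le2k^{4/p}a_k^2$ is rapid. Split
\[
F_c=\sum_jc_j\,\theta_j\one_{j^*<j}+\sum_{k\ge1}\one_{j^*=k}\sum_{j\le k}c_j\theta_j .
\]
The features in the first sum are bounded by $j^{-2/p}$, and we keep them.

The $k$th term of the second sum is bounded by $(|F_c|+2)\one_{j^*=k}$. For $c\in\mathcal C$ its $L^{12}$ norm is thus at most $\epsilon_k=(C_0+2)\lambda(j^*=k)^{1/24}$. It lies in the universal space $L^{12}\cap\operatorname{span}\{\one_{j^*=k}\theta_j:j\le k\}$, of dimension at most $k$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate forms have norm $1$. We take these vectors, multiplied by $\epsilon_k$, as further features. They are $p$ summable since $\sum_kk\epsilon_k^p<\infty$.

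We have obtained $F_c=\sum_i\ell_i(c)\tilde\theta_i$ for $c\in\mathcal C$, where each $\ell_i$ is a linear form in finitely many coordinates and $|\ell_i|\le1$ on $\mathcal C$. One null set serves for all $c$, since only countably many finite dimensional spaces are involved. Put $\tilde P_i=\ell_i((P_j)_j)$ and $\tilde G_i=\ell_i((G_j)_j)$.
\end{proof}

\medskip
\noindent\emph{The interaction on short intervals.}
For $s<t$, let $\theta_j(s,t)$ and $\tilde\theta_j(s,t)$ denote the features evaluated at time $t-s$ on the path $W_{s+\cdot}-W_s$. By time homogeneity they expand $U_{s,t}$, with the same kernels for all $s$ and $t$.

\begin{lemma}[Local expansion in the homogeneous class]\label{lem:localH}
For all $p,\eta\in(0,1)$, the smooth models in $\mathcal H(d,\Lambda)$ have a local $p$ expansion on an event of probability at least $1-\eta$.
\end{lemma}

\begin{proof}
\step{The equation.}
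Apply Lemma~\ref{lem:moments} with exponent $p/2$. Define bilinear maps of norm at most $1$ on $\M$ by
\[
\langle\phi,Q_j(\nu,\nu')\rangle=\Lambda^{-1}\iint K(x,y)\cdot\tilde G_j\phi(x)\,\nu(dx)\,\nu'(dy).
\]
Since $\mu_s$ is independent of the increments of $W$ after $s$, Fubini's theorem lets us insert \eqref{eq:lin} into \eqref{eq:duhamel}. Almost surely, for almost every $t\in I_k=(t_k,t_{k+1})$,
\begin{equation}\label{eq:volterra}
\mu_t=\sum_j\tilde\theta_j(t_k,t)\,\mu_{t_k}\tilde P_j
+\sum_j\Lambda\int_{t_k}^t\frac{\tilde\theta_j(s,t)}{\sqrt{t-s}}\,Q_j(\mu_s,\mu_s)\,ds .
\end{equation}
At $t=t_{k+1}$ the same identity holds with the first sum replaced by $\sum_j\theta_j(t_k,t_{k+1})\mu_{t_k}P_j$.

\step{The event.}
Let $\epsilon_j=\|\tilde\theta_j\|_{L^{12}(\lambda)}$. Consider the $L^{12}$ norms of $\tilde\theta_j(t_k,\cdot)$ and $\tilde\theta_j(\cdot,t_{k+1})$ on $I_k$, and that of $\tilde\theta_j$ on $\{s<t\}\subset I_k^2$. The twelfth power of each has expectation at most $\epsilon_j^{12}$. By Markov's inequality, all three are bounded, for all $j$ and $k$, by
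\[
\alpha_j:=RJ^{1/12}\epsilon_j^{1/2},
\]
outside an event of probability at most $3R^{-12}\sum_j\epsilon_j^6$. Fix $R$, independently of $J$, to make this probability at most $\eta/2$.

For scalar functions $u,v$ on $I_k$, put
\[
V_j(u,v)(t)=\Lambda\int_{t_k}^t(t-s)^{-1/2}\,\tilde\theta_j(s,t)\,u(s)v(s)\,ds .
\]
We have $\|s^{-1/2}\|_{L^{4/3}(0,1/J)}\le3J^{-1/4}$. On the event above, H\"older's inequality therefore gives
\begin{equation}\label{eq:V}
\max\bigl\{\|V_j(u,v)\|_{12},\,|V_j(u,v)(t_{k+1})|\bigr\}\le\beta_j\|u\|_{12}\|v\|_{12},
\qquad\beta_j:=3\Lambda J^{-1/4}\alpha_j .
\end{equation}
The sums $\mathsf a=\sum_j\alpha_j^p$ and $\mathsf b=\sum_j\beta_j^p$ are of order $J^{p/12}$ and $J^{-p/6}$. Fix $J$ so that $\mathsf b\le1/2$ and $\mathsf a\mathsf b\le1/16$. After removing a further event of probability $\eta/2$, we also have $|\theta_j(t_k,t_{k+1})|\le R'a_j^{1/2}$ for all $j,k$ and some $R'$. Let $A$ be the remaining event.

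\step{The tree series.}
Consider planar binary trees $\tau$ whose vertices carry labels $j$, and let $|\tau|$ be the number of leaves. For a single leaf with label $j$, set
\[
u_\tau=\tilde\theta_j(t_k,\cdot),\qquad Q_\tau(\nu)=\nu\tilde P_j,\qquad c_\tau=\alpha_j .
\]
For a root with label $j$ and subtrees $\tau',\tau''$, set
\[
u_\tau=V_j(u_{\tau'},u_{\tau''}),\qquad Q_\tau(\nu)=Q_j\bigl(Q_{\tau'}(\nu),Q_{\tau''}(\nu)\bigr),\qquad c_\tau=\beta_jc_{\tau'}c_{\tau''}.
\]
Then $u_\tau$ is universal, $\|u_\tau\|_{12}\le c_\tau$ on $A$, and $\|Q_\tau(\nu)\|\le\|\nu\|^{|\tau|}$. There are at most $4^{m-1}$ unlabelled trees with $m$ leaves, so
\begin{equation}\label{eq:catalan}
\sum_{|\tau|=m}c_\tau^p\le\mathsf a\,(4\mathsf a\mathsf b)^{m-1}\le\mathsf a\,4^{1-m}.
\end{equation}
Since $p<1$, the series $\tilde\mu_t=\sum_\tau u_\tau(t)Q_\tau(\mu_{t_k})$ converges absolutely in $L^{12}(I_k;\M)$, has norm at most $(2\mathsf a)^{1/p}$, and solves \eqref{eq:volterra}. The true flow has norm at most $1$. Subtracting the two equations and using the estimate \eqref{eq:V}, we get
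\[
\|\mu-\tilde\mu\|_{12}\le\mathsf b^{1/p}\bigl(1+(2\mathsf a)^{1/p}\bigr)\|\mu-\tilde\mu\|_{12}\le\tfrac58\|\mu-\tilde\mu\|_{12}.
\]
Hence $\mu=\tilde\mu$ almost everywhere on $I_k$, and the identity at the endpoint reads
\[
\mu_{t_{k+1}}=\sum_j\theta_j(t_k,t_{k+1})\,\mu_{t_k}P_j+\sum_{|\tau|\ge2}u_\tau(t_{k+1})\,Q_\tau(\mu_{t_k}).
\]
Divide each map of degree $m$ by $3^m$, and multiply its coefficient by $3^m$. We have $|u_\tau(t_{k+1})|\le c_\tau$ by \eqref{eq:V}, and $\sum_\tau(3^{|\tau|}c_\tau)^p<\infty$ by \eqref{eq:catalan}. This is \eqref{eq:local}.
\end{proof}

In the additive class no regularity in time is available. We instead leave the time dependence with the model and resolve the noise on dyadic intervals.

\begin{lemma}[Local expansion in the additive class]\label{lem:localA}
For all $p\in(2/3,1)$ and $\eta>0$, the smooth models in $\mathcal A(\Lambda)$ have a local $p$ expansion on an event of probability at least $1-\eta$.
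\end{lemma}

\begin{proof}
Define $\epsilon>0$ by $3p/2-1=4\epsilon$, and let $\gamma=\frac12-\frac\epsilon{q+2}$. Then $p+\gamma p-1\ge3\epsilon$. Take
\[
A=\{|W_t-W_s|\le R|t-s|^\gamma\text{ for all }s,t\},
\]
with $R\ge1$ so large that $\PP^0(A)\ge1-\eta$. No constant below depends on $d$ or on $\delta=1/J$.

Shift time so that the interval under study is $(0,\delta]$, and write $\nu$ for the law at its left end. Equation \eqref{eq:duhamel} has the form $\mu=\mu^{(1)}+\mathcal B(\mu,\mu)$, where $\mu^{(1)}_t=\nu U_{0,t}$ and $\mathcal B$ is bilinear. Here $U_{s,t}=\mathsf T(t-s,W_t-W_s)$, with $\mathsf T(r,z)\phi(x)=\E\phi(x+fz+\sigma B_r)$.

The derivative of the density of $\sigma B_r$ in directions $v_1,\dots,v_k$ has $L^1$ norm at most $\sqrt{k!}\,r^{-k/2}\prod_i|\sigma^{-1}v_i|$. Consequently, in every dimension,
\begin{equation}\label{eq:dimfree}
\|\partial_z^\beta\mathsf T(r,z)\|+\sqrt r\,\|\partial_z^\beta\nabla\mathsf T(r,z)\|\le C_\beta\,r^{-|\beta|/2}.
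\end{equation}
In particular $\mathcal B$ has norm at most $C\sqrt\delta$ for the supremum norm in time. For small $\delta$, the argument following \eqref{eq:catalan} gives
\begin{equation}\label{eq:picard}
\mu=\sum_{m\ge1}\mu^{(m)},\qquad\mu^{(m)}=\sum_{i=1}^{m-1}\mathcal B(\mu^{(i)},\mu^{(m-i)})\quad(m\ge2).
\end{equation}

\step{The size of a representation.}
Dyadic intervals are the sets $(i\delta2^{-l},(i+1)\delta2^{-l}]\subset(0,\delta]$. We consider representations
\[
u(t,w,\nu)=\sum_iy_i(w)\,u_i(t,\nu),
\]
where $|y_i|\le a_i$ on $A$, the map $u_i(t,\cdot)$ is a continuous polynomial, and $\|u_i(t,\nu)\|\le\one_{I_i}(t)$ for $\|\nu\|\le3$. The $I_i$ are dyadic intervals with positive left endpoint, so that $|I_i|\le t$ on $I_i$. The objects $y_i,a_i,I_i$ must be universal. The \emph{size} of the representation is
\[
[u]=\sup_{0<t\le\delta}\ t^\epsilon\sum_{i:\,t\in I_i}a_i^p\,\bigl(t/|I_i|\bigr)^{1-p}.
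\]
It is subadditive. We shall construct representations with
\begin{equation}\label{eq:sizes}
[\mu^{(1)}]\le C,\qquad[\mathcal B(u,v)]\le C\delta^\epsilon[u][v].
\end{equation}
Counting trees as in \eqref{eq:catalan}, the series \eqref{eq:picard} then has finite size for small $\delta$. Its value at $t=\delta$ is the required expansion.

\step{One time scale.}
Let $h$ be a dyadic length and $L=2Rh^{\gamma-1/2}\ge1$. If $h\le t-s\le4h$, then $|W_t-W_s|\le L\sqrt h$ on $A$. Multiply $z\mapsto\mathsf T(r,L\sqrt h\,z)$ by a smooth cutoff equal to $1$ on the unit ball, and expand it in a Fourier series on $[-\pi,\pi]^q$. We obtain
\[
U_{s,t}=\sum_{\xi\in\mathbb Z^q}\omega_\xi(t)\,\overline{\omega_\xi(s)}\;\mathsf T_\xi(t-s),
\qquad\omega_\xi(t)=\exp\Bigl(\frac{\mathrm i\,\xi\cdot W_t}{L\sqrt h}\Bigr).
\]
By \eqref{eq:dimfree}, for any fixed $M$,
\[
\|\mathsf T_\xi(r)\|+\sqrt h\,\|\nabla\mathsf T_\xi(r)\|\le c_\xi:=C_M(1+|\xi|/L)^{-M},\qquad h\le r\le4h .
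\]
With $M$ large, this gives
\begin{equation}\label{eq:xi}
\sum_\xi c_\xi^p(1+|\xi|)^{2p}\le CL^{q+2}\le Ch^{-\epsilon}.
\end{equation}
On a dyadic interval of length $h$, telescope the values of $\omega_\xi$ at the left endpoints of its successive dyadic subintervals. This writes $\omega_\xi$ as a sum of multiples of their indicators. A subinterval of length $h2^{-l}$ has a coefficient of modulus at most $(1+|\xi|)2^{-\gamma l}$.

\step{The linear term.}
Apply this with $s=0$ and $t\in(h,2h]$. By \eqref{eq:xi},
\[
[\mu^{(1)}]\le C\sup_h\,h^\epsilon\,h^{-\epsilon}\sum_{l\ge0}2^{-\gamma pl}\,2^{(1-p)l}\le C .
\]

\step{The bilinear term.}
For $s<t$, take the first generation at which the dyadic intervals containing $s$ and $t$ are neither equal nor adjacent. This partitions $\{s<t\}$ into dyadic squares. On a square of side $h$ we have $h\le t-s\le4h$, and each $t$ meets at most two squares of side $h$. On each square, expand both $\omega_\xi(s)$ and $\omega_\xi(t)$. This gives
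\[
\nabla U_{s,t}=\sum_\iota y_\iota(W)\,G_\iota(s,t),\qquad\|G_\iota(s,t)\|\le\one_{I_\iota}(s)\one_{I'_\iota}(t),
\]
where $I_\iota,I'_\iota$ have lengths $h2^{-l},h2^{-l'}$ and
\[
|y_\iota|\le a_\iota:=h^{-1/2}c_\xi(1+|\xi|)^22^{-\gamma(l+l')}.
\]
The intervals $I'_\iota$ have positive left endpoints.

Let $\pi$ run over pairs of terms of $u$ and $v$. Let $a_\pi$ be the product of their bounds and $I_\pi$ the intersection of their intervals. Two intersecting dyadic intervals are nested, so
\[
\sum_{\pi:\,s\in I_\pi}a_\pi^p\,(s/|I_\pi|)^{1-p}\le s^{-2\epsilon}[u][v].
\]
For any dyadic interval $I$ it follows that
\begin{align*}
\sum_\pi a_\pi^p|I\cap I_\pi|^p
&=\int_I\sum_{\pi:\,s\in I_\pi}a_\pi^p|I\cap I_\pi|^{p-1}ds\\
&\le[u][v]\int_I\bigl(|I|^{p-1}+s^{p-1}\bigr)s^{-2\epsilon}ds
\le C|I|^{p-2\epsilon}[u][v].
\end{align*}
The term of $\mathcal B(u,v)$ with index $(\iota,\pi)$ is a universal scalar, bounded by $a_\iota a_\pi$, times a deterministic polynomial map, bounded by $\Lambda|I_\iota\cap I_\pi|\one_{I'_\iota}(t)$. In a given square there are $2^l$ choices of $I_\iota$, and at most one choice of $I'_\iota\ni t$ for each $l'$. Hence
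\begin{align*}
\frac{[\mathcal B(u,v)]}{[u][v]}
&\le C\sup_t\sum_{\iota:\,t\in I'_\iota}a_\iota^p\,|I_\iota|^{p-2\epsilon}\,|I'_\iota|^{p-1}\\
&\le C\sum_hh^{3p/2-1-3\epsilon}\sum_{l,l'\ge0}2^{-l(p+\gamma p-1-2\epsilon)}\,2^{-l'(p+\gamma p-1)}
\le C\delta^\epsilon .
\end{align*}
This proves \eqref{eq:sizes}.
\end{proof}

\medskip
\noindent\emph{Joining the intervals.}
Substituting the local series into one another may produce a divergent series. Following \cite{CDV}, we first cut the event into finitely many cells.

\begin{lemma}[Composition]\label{lem:comp}
A class with a local $p$ expansion on $A$ has a $p$ expansion on $A$.
\end{lemma}

\begin{proof}
Write $y(w)=(y_{k,i}(w))\in\ell^1$. Set $S=\sum_{k,i}\sup_A|y_{k,i}|$ and $\varrho=(1+S)^{-J}$. For a given model and a complex sequence $y\in\ell^1$, define
\[
m_0(y)=\mu_0,\qquad m_{k+1}(y)=\sum_iy_{k,i}R_{k,i}(m_k(y)).
\]
Let $y^*=y(w)$ for a path $w\in A$ at which \eqref{eq:local} holds, so that $\|m_k(y^*)\|=1$. By Cauchy's inequality, each $R_{k,i}$ is $1$ Lipschitz on the ball of radius $2$. If $\|y-y^*\|_1\le\varrho$, the distances $\Delta_k=\|m_k(y)-m_k(y^*)\|$ therefore satisfy $\Delta_{k+1}\le\varrho+S\Delta_k$ as long as $\Delta_k\le1$. By induction $\Delta_k\le\varrho(1+S)^k\le1$. Thus $m_J$ is holomorphic and bounded by $2$ on a ball about $y^*$ whose radius $\varrho$ is universal.

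Partition $A$ into finitely many universal cells, each with a center $c\in\ell^1$, so that on each cell
\[
|y_\iota(w)-c_\iota|\le b_\iota,\qquad\sum_\iota b_\iota^p\le(\varrho/6)^p .
\]
To do so, set $c_\iota=0$ outside a large finite set of indices, and discretize the remaining coordinates finely. Since $\|b\|_1\le\varrho/6$, the map $m_J$ is holomorphic and bounded by $2$ near $\{\|y-c\|_1\le\varrho/2\}$ for every cell of positive probability.

Let $m_\kappa$ be its Taylor coefficient at $c$ for a finitely supported multi-index $\kappa$. Cauchy's inequality with radii $\varrho\kappa_\iota/(2|\kappa|)$ gives
\[
\|m_\kappa\|\le2\Bigl(\frac2\varrho\Bigr)^{|\kappa|}\frac{|\kappa|^{|\kappa|}}{\kappa^\kappa}
\le C_\kappa:=2\Bigl(\frac{2e}\varrho\Bigr)^{|\kappa|}\frac{|\kappa|!}{\kappa!}.
\]
Multinomial coefficients are at least $1$ and $p<1$. The multinomial theorem then yields
\[
\sum_\kappa(C_\kappa b^\kappa)^p\le2\sum_{r\ge0}\Bigl(\Bigl(\frac{2e}\varrho\Bigr)^p\sum_\iota b_\iota^p\Bigr)^r\le2\sum_{r\ge0}(e/3)^{pr}<\infty .
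\]
The Taylor series thus converges uniformly on $\{|y_\iota-c_\iota|\le b_\iota\}$. It equals $m_J(y)$ when $y-c$ is finitely supported, and hence on the whole set by continuity. We obtain \eqref{eq:pexp} with the features $\one_{\rm cell}\,C_\kappa(y-c)^\kappa$ and the measures $m_\kappa/C_\kappa$.
\end{proof}

\begin{theorem}[Universal expansion of the conditional law]\label{thm:exp}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] For every $p\in(0,1)$, the class $\mathcal H(d,\Lambda)$ has a $p$ expansion on an event of probability at least $1-\eta$.
\item[(ii)] For every $p\in(2/3,1)$, the same holds for the class $\mathcal A(\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:localH}--\ref{lem:comp} give the expansion for the smooth models with constant $2\Lambda$. Approximate a general model as in Proposition~\ref{prop:basic}(i), and write $\mu_1^k=\sum_j\theta_jm_j^k$. The unit ball of $\M=C_0(\R^d)^*$ is weak$^*$ compact and metrizable. Along a subsequence, each $m_j^k$ therefore converges to some $m_j$ with $\|m_j\|\le1$. Test against a countable subset of $C_c^\infty$ that is dense in $C_0(\R^d)$, and pass to the limit by dominated convergence.
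\end{proof}

\begin{theorem}[Learning from one observation per scenario]\label{thm:rate}
There exist a real orthonormal basis $(e_j)$ of $L^2(\PP^0)$ and increasing events $A_l$ with $\PP^0(A_l)\to1$, all depending only on $q$, with the following property. Let $\varphi$ be a Borel map from $\R^d$ to the unit ball of a separable real Hilbert space. For all $n,N,l\ge1$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:risk}
\E\Bigl[\one_{A_l}(W)\,\bigl|\langle\varphi,\widehat\mu_{n,N}(W)\rangle-\langle\varphi,\mu_1(W)\rangle\bigr|^2\Bigr]\le\frac Nn+CN^{-r}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The model is in $\mathcal H(d,\Lambda)$, the exponent $r>0$ is arbitrary, and $C=C(d,\Lambda,l,r)$. For $\varepsilon>0$ and $N=\lceil n^\varepsilon\rceil$, the risk is $O(n^{-1+\varepsilon})$.
\item[(ii)] The model is in $\mathcal A(\Lambda)$, $r<2$, and $C=C(\Lambda,l,r)$. For $N=\lceil n^{1/3}\rceil$, the risk is $O(n^{-2/3+\varepsilon})$ for every $\varepsilon>0$, uniformly in the dimension.
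\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=\langle\varphi,\mu_1\rangle$.

\step{A basis for one expansion.}
Suppose that a class has a $p$ expansion on an event $D$. Since $\mu_1$ is real, we may separate real and imaginary parts and assume that $\theta_j$ and $m_j$ are real. Order the nonzero features so that $a_j=\sup_D|\theta_j|$ is nonincreasing. Let $\mathsf S:\ell^2\to L^2(D)$ send the $j$th unit vector to $a_j^{-p/2}\theta_j$. Its squared Hilbert--Schmidt norm on the coordinates $j>N$ is at most
\[
\sum_{j>N}a_j^{2-p}\le a_N^{2-2p}\sum_ja_j^p\le CN^{2-2/p}.
\]
Its singular values thus satisfy $Ns_{2N}^2\le\sum_{k>N}s_k^2\le CN^{2-2/p}$.

On $D$, the function $F$ is the image under $\mathsf S$ of the sequence $(a_j^{p/2}\langle\varphi,m_j\rangle)_j$, whose squared norm is at most $\sum_ja_j^p$. Here $\mathsf S$ acts on each Hilbert space coordinate separately. Projecting $\one_DF$ on the first $N$ left singular vectors therefore leaves a squared error of at most
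\begin{equation}\label{eq:width}
CN^{1-2/p}.
\end{equation}

\step{One basis for all expansions.}
Enumerate by $\pi=1,2,\dots$ the pairs formed by a class with integer parameters and a rational $p$ allowed in Theorem~\ref{thm:exp}. Let $A_{\pi,l}$ be an event of probability at least $1-2^{-\pi-l}$ that carries the corresponding expansion. Put
\[
A_l=\bigcap_{\pi\ge1}\bigcap_{l'\ge l}A_{\pi,l'},\qquad D_1=A_1,\qquad D_l=A_l\setminus A_{l-1}\quad(l\ge2).
\]
The events $A_l$ increase, $\PP^0(A_l)\ge1-2^{1-l}$, and every pair $\pi$ has an expansion on every $D_l$.

For each $(\pi,l)$ take the sequence of left singular vectors constructed above, and for each $l$ add an orthonormal basis of $L^2(D_l)$. Pad finite sequences with zeros. Interleave these countably many sequences by placing the $j$th term of the $i$th sequence at position $2^{i-1}(2j-1)$. The Gram--Schmidt procedure, with dependent terms discarded, produces an orthonormal basis $(e_j)$.

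Functions supported on different $D_l$ are orthogonal, so each $e_j$ is supported on one $D_l$. The projection $\Pi_N$ on $e_1,\dots,e_N$ therefore commutes with multiplication by $\one_{D_l}$. Its range contains the first $\lfloor2^{-i}N\rfloor$ terms of the $i$th sequence. Summing \eqref{eq:width} over $D_1,\dots,D_l$ gives
\begin{equation}\label{eq:bias}
\E\bigl[\one_{A_l}|F-\Pi_NF|^2\bigr]\le CN^{1-2/p}.
\end{equation}
The exponent $2/p-1$ tends to infinity as $p\to0$, and to $2$ as $p\to2/3$.

\step{The sampling error.}
We have $\langle\varphi,\widehat\mu_{n,N}\rangle=\sum_{j\le N}\widehat c_je_j$, where $\widehat c_j=n^{-1}\sum_ie_j(W^{(i)})\varphi(X^{(i)})$. Each $\widehat c_j$ has mean $\E[e_jF]$ and variance at most $1/n$. The estimator thus has mean $\Pi_NF$ and integrated variance at most $N/n$. Together with \eqref{eq:bias}, this proves \eqref{eq:risk}.
\end{proof}

\begin{remark}[Almost every scenario]
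Fix a model in $\mathcal H(d,\Lambda)$ and an observable $\varphi$. The mean square error at a given path $w$ is at most $n^{-1}\sum_{j\le N}e_j(w)^2+|F-\Pi_NF|^2(w)$. Let $N$ run through the powers of $2$. By \eqref{eq:bias} and the Borel--Cantelli lemma, for almost every $w$ and every $r$ this is eventually at most $N^2/n+N^{-r}$. Taking $N\asymp n^\varepsilon$, the root mean square error is $O(n^{-1/2+\varepsilon})$ for almost every fixed scenario.
\end{remark}

\begin{remark}[Cylindrical functionals]
The observable $\varphi$ may be a vector of Fourier moments, or the feature map of a bounded reproducing kernel. If $V(x,\mu)=\Psi(x,\langle\varphi,\mu\rangle)$ is a cylindrical functional in the sense of \cite{PW,AHR}, with $\Psi$ uniformly Lipschitz in its second argument, then $V(x,\widehat\mu_{n,N})$ inherits the same rates uniformly in $x$.
\end{remark}

\begin{remark}[Random initial laws]
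In \cite{AHR} the initial law is also an input. Suppose that it is observed, independent of $W$, and has almost surely a Schwartz density. On an event of probability close to one, its Hermite series is an expansion of the form \eqref{eq:local} with constant maps $R$. The maps in Lemmas~\ref{lem:localH} and~\ref{lem:localA} do not depend on $\mu_0$, so this series can be added as a first step in Lemma~\ref{lem:comp}. Both theorems then hold for the map $(\mu_0,w)\mapsto\mu_1$, with a basis that also depends on the distribution of $\mu_0$.
\end{remark}

\section{Lower bounds}

The exponent $1/2$ cannot be exceeded, as the estimation of a constant drift already shows. This section answers two further questions: whether the loss from $1/2$ to $1/3$ is necessary, and whether the pairwise structure can be replaced by smoothness. An \emph{estimator} $\widehat F$ is now any measurable function of the data and of the test path.

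\subsection{Benchmark models}

Both families start from $X_0=0$ and have $\sigma=I$. They use only the first coordinate of the common noise, which we again denote by $W$ in the equations.

\begin{example}[Oscillating drift]\label{ex:osc}
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. For $\vartheta\in\{-1,1\}^m$, let $g_\vartheta(t)=\sum_{j=1}^m\vartheta_j\psi(mt-j+1)$ and
\[
dX^1_t=dB^1_t+dW_t,\qquad dX^2_t=g_\vartheta(t)\sin X^1_t\,dt+dB^2_t .
\]
The observable is $\varphi(x)=\sin x_2$. In the \emph{homogeneous version}, we append $D$ independent Brownian coordinates $Z$ to the state and replace $g_\vartheta(t)$ by $g_\vartheta(|Z_t|^2/D)$. Both versions belong to $\mathcal A(1)$, and the second also belongs to $\mathcal H(D+2,1)$.
\end{example}

\begin{example}[Cylindrical drift]\label{ex:cyl}
For smooth bounded maps $\psi:\R^3\to\R^k$ and $g:\R^k\to\R$, with $\psi$ independent of $x_3$, let
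\[
dX^1_t=dB^1_t+dW_t,\qquad dX^2_t=\sin X^1_t\,dt+dB^2_t,\qquad dX^3_t=g(\langle\psi,\mu_t\rangle)\,dt+dB^3_t .
\]
The observable is $\varphi(x)=\sin x_3$.
\end{example}

\subsection{Time dependence and high dimension}

In high dimension, the squared norm of a Brownian motion acts as a clock. Time homogeneity then gives no advantage.

\begin{theorem}[Optimality of the exponent $1/3$]\label{thm:third}
There is $c>0$ such that, for all large $n$ and every estimator $\widehat F$, some model of Example~\ref{ex:osc} satisfies
\[
\PP\bigl(|\widehat F(W)-\langle\varphi,\mu_1(W)\rangle|\ge c\,n^{-1/3}\bigr)\ge c .
\]
This holds both for the time dependent version in dimension $2$ and for the homogeneous version in dimension $n^2+2$.
\end{theorem}

\begin{proof}
\step{Separation of the targets.}
Let $G_\vartheta(t)=\int_0^tg_\vartheta$. Then $|G_\vartheta|\le1/m$ and $G_\vartheta(1)=0$, so
\[
\Xi_\vartheta:=\int_0^1g_\vartheta(t)\sin X^1_t\,dt=-\int_0^1G_\vartheta(t)\,d(\sin X^1_t)
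\quad\text{satisfies}\quad\|\Xi_\vartheta\|_6\le C/m .
\]
The target is $F_\vartheta=e^{-1/2}\E[\sin\Xi_\vartheta\mid W]$. Hence $\|F_\vartheta\|_4\le C/m$, and in $L^2$
\[
F_\vartheta=e^{-1/2}\int_0^1g_\vartheta(t)e^{-t/2}\sin W_t\,dt+O(m^{-3}).
\]

By the Varshamov--Gilbert bound \cite[Chapter~2]{Tsy}, for $m\ge8$ there is a set $\Theta$ of at least $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. For distinct $\vartheta,\vartheta'\in\Theta$, put $g=g_\vartheta-g_{\vartheta'}$ and $G=G_\vartheta-G_{\vartheta'}$. Then $\|G\|_2\ge c/m$.

The first chaos component of $\int_0^1g(t)e^{-t/2}\sin W_t\,dt$ has integrand $H(u)=\int_u^1g(t)e^{-t}dt$. Integration by parts gives $G(t)=-e^tH(t)-\int_t^1e^uH(u)\,du$, so $\|H\|_2\ge\|G\|_2/(2e)$. Thus $\|F_\vartheta-F_{\vartheta'}\|_2\ge c/m$ for large $m$. The Paley--Zygmund inequality now yields $c_1>0$ with
\[
\PP^0\bigl(|F_\vartheta-F_{\vartheta'}|\ge2c_1/m\bigr)\ge2c_1 .
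\]
Consequently, for given data, at most one $\vartheta\in\Theta$ satisfies $\PP^0(|\widehat F-F_\vartheta|\ge c_1/m)<c_1$. Selecting this $\vartheta$, when it exists, defines a test.

\step{Information in the data.}
Given $(W,B^1)$, the variable $X^2_1$ is Gaussian with mean $\Xi_\vartheta$ and variance $1$. The relative entropy between two laws of the sample is therefore at most $\frac n2\E|\Xi_\vartheta-\Xi_{\vartheta'}|^2\le Cn/m^2$. Take $m=\lceil C_1n^{1/3}\rceil$, with $C_1$ so large that this is at most $\frac14\log|\Theta|$. By Fano's inequality \cite[Chapter~2]{Tsy}, every test errs with probability at least $\frac34-\frac{\log2}{\log|\Theta|}\ge\frac12$ for some $\vartheta$. For that $\vartheta$,
\[
\PP\bigl(|\widehat F(W)-F_\vartheta(W)|\ge c_1/m\bigr)\ge c_1/2 .
\]

\step{The clock.}
Appending the independent coordinates $Z$ does not affect this bound. The function $g_\vartheta$ is $Cm$ Lipschitz and $\E(|Z_t|^2/D-t)^2\le2/D$. By Girsanov's theorem, the relative entropy between the laws of $(W,X)$ in the two versions is at most $Cm^2/D$. Take $D=n^2$. By Pinsker's inequality, the laws of the samples differ by $O(n^{-1/6})$ in total variation, and the targets differ by $O(n^{-2/3})$ in $L^1(\PP^0)$. The bound therefore transfers, with a smaller constant.
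\end{proof}

\subsection{General dependence on the conditional law}

Theorem~\ref{thm:exp} shows that the conditional law is close to a space of small dimension. It still has infinitely many degrees of freedom, and a general smooth drift can use any number of them.

\begin{theorem}[No polynomial rate for smooth cylindrical drifts]\label{thm:none}
Let $s\in\mathbb N$ and $\varepsilon>0$. There are $k$ and $\psi$, with $\|\psi\|_{C^s}\le1$, such that the following holds. For all large $n$ and every estimator $\widehat F$, there is a smooth $g$ with $\|g\|_{C^s}\le1$ for which the model of Example~\ref{ex:cyl} satisfies
\[
\PP\bigl(|\widehat F(W)-\langle\varphi,\mu_1(W)\rangle|\ge n^{-\varepsilon}\bigr)\ge\tfrac14 .
\]
\end{theorem}

\begin{proof}
Fix $k>\max\{6,2(s+4)/\varepsilon\}$. Let $\psi_j(x)=c_0\sin(\lambda x_2)\cos(jx_1)$ for $1\le j\le k$, where $\lambda\in(0,1)$ is chosen below and $c_0>0$ is small enough that $\|\psi\|_{C^s}\le1$. The process $\xi_t=\langle\psi,\mu_t\rangle$ does not depend on $g$, and the target is
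\[
F=e^{-1/2}\sin\int_0^1g(\xi_t)\,dt .
\]

\step{Absolute continuity.}
As a function of the path,
\[
\xi^j_t(w)=c_0e^{-\lambda^2t/2}\,\E\Bigl[\sin\Bigl(\lambda\int_0^t\sin(w_u+B^1_u)\,du\Bigr)\cos\bigl(j(w_t+B^1_t)\bigr)\Bigr].
\]
For $v\in C_c^\infty(0,1/2)$ and $\lambda\to0$, uniformly in $t\in[1/2,1]$,
\[
\frac{\partial_v\xi_t^j(0)}{c_0\lambda}\longrightarrow\int v_u\,\E[\cos B^1_u\cos(jB^1_t)]\,du
=e^{-j^2t/2}\int v_u\,e^{-u/2}\cosh(ju)\,du .
\]
The functions $\cosh(ju)$ are linearly independent. We can therefore choose $v_1,\dots,v_k$, and then $\lambda$, so that $\Delta_t(w)=\det(\partial_{v_i}\xi^j_t(w))$ is nonzero at $w=0$ for all $t\in[1/2,1]$.

The function $\Delta_t$ is continuous, and real analytic on every finite dimensional affine subspace. Split $W$ into a piecewise linear interpolation and an independent remainder. As the mesh shrinks, the remainder lies in the open set $\{\Delta_t\ne0\}$ with probability tending to one. When it does, $\Delta_t$ is a nonzero analytic function of the interpolation, and hence is nonzero almost everywhere. Thus $\Delta_t(W)\ne0$ almost surely.

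Condition on the component of $W$ orthogonal to $v_1,\dots,v_k$ in the Cameron--Martin sense. Then $\xi_t$ is the image of a nondegenerate Gaussian vector under a smooth map with almost everywhere nonzero Jacobian. So $\xi_t$ has a density, and the measure $\int_{1/2}^1\mathcal L(\xi_t)\,dt$ is absolutely continuous.

\step{Unvisited cubes.}
Divide $\R^k$ into cubes $Q$ of side $h=n^{-2/k}$. The \emph{core} of $Q$ is the concentric cube with $7/8$ of its volume. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside $Q$ and equal to $1$ on the core. Put
\[
g=c\,h^s\sum_Q\vartheta_Q\chi_Q,
\]
where the sum runs over the finitely many cubes that meet the range of $\xi$, and the signs $\vartheta_Q$ are independent and uniform. For small $c=c(k,s)$ we have $\|g\|_{C^s}\le1$.

The process $\xi$ is an It\^o process with bounded coefficients, so its $1/3$ H\"older norm has all moments. One trajectory therefore visits at most $Ch^{-3}$ cubes on average. The cubes visited in the $n$ training scenarios have expected total volume at most $Cnh^{k-3}$, which tends to zero.

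By absolute continuity, the expected time in $[1/2,1]$ that the test trajectory spends in these cubes tends to $0$. The expected time in $[1/2,1]$ that it spends outside the cores tends to $1/16$. By Markov's inequality, with probability at least $3/4-o(1)$ it spends time at least $1/4$ in cores of cubes not visited in training. With probability $1-o(1)$ it visits at most $h^{-4}$ cubes. For large $n$, with probability at least $1/2$ there is thus a cube $Q$, not visited in training, in whose core the test trajectory spends time at least $h^4/4$.

Select such a cube as a function of the common noise paths alone. The data do not depend on $\vartheta_Q$, while changing this sign changes $F$ by at least $c'h^{s+4}$. Averaged over the signs, the error is therefore at least $c'h^{s+4}/2$ with probability at least $1/4$. The same then holds for some fixed choice of signs. By the choice of $k$, this error exceeds $n^{-\varepsilon}$ for large $n$.
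\end{proof}

The last proof remains valid if the entire flow $(\mu_t)_{t\le1}$ is observed exactly in each training scenario. For general smooth dependence on the law, no number of particles per scenario restores a polynomial rate. For time homogeneous pairwise interactions, one observation per scenario already gives an almost parametric one.

\end{document}
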